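# Low-Rank Optimal Transport with a Signed Latent Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimal transport (OT) stores a transport plan as a product of thin factors. Halmos, Liu, Gold and Raphael (2024) optimize over the *latent coupling* (LC) factorization, in which two sub-couplings are joined by a small matrix $T$. We ask what is lost by requiring $T$, and not just the plan, to be nonnegative. Allowing signs in $T$ uses no extra storage and replaces nonnegative rank by ordinary rank. For $d$-dimensional product measures with an additive cost, we determine the optimal improvement over the independent plan, up to constant factors, at every rank $r$. It is of order $\min\{\log r,d\}$ for nonnegative $T$, but of order $r^{1/4}$ for signed $T$ whenever $r\le d^2$. Beyond this range we find a universal staircase: at rank $d^\beta$ with $2k-2<\beta<2k$, the normalized improvement converges to the largest zero of the $k$-th Hermite polynomial. We also obtain the sharp constant at superpolynomial, subexponential ranks. On $N$ Gaussian samples in a suitable dimension, an explicit plan of rank $O(\log^4N)$ is cheaper than every plan of nonnegative rank $N/(100\log N)$.

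## 1 Introduction

A transport plan between two datasets of size $N$ has $N^2$ entries. Low-rank OT avoids storing them by routing mass through $r$ latent states. Forrow et al. (2019) introduced this idea, and Scetbon et al. (2021) developed it for general costs, using plans $Q\,\mathrm{diag}(1/g)R^{\mathrm T}$. These are exactly the plans of *nonnegative* rank at most $r$. Recent solvers keep the same constraint (Schmidt et al., 2026; Jawanpuria and Mishra, 2026).

Halmos et al. (2024), following Lin et al. (2021), write plans as
$$P=Q\,\mathrm{diag}(1/g_Q)\,T\,\mathrm{diag}(1/g_R)\,R^{\mathrm T},\tag{1}$$
where $T$ couples the inner marginals $g_Q$ and $g_R$. They observe that a nonnegative $T$ can be absorbed into $Q$ or $R$, so it produces no new plans. However, (1) has a freedom that the diagonal factorization lacks: $T$ can have negative entries while $Q$, $R$ and $P$ stay nonnegative. Their Appendix C briefly considers an inner matrix obtained by inverting a coupling, which is signed in general, before adopting the positive form. This raises the question:

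> *How much cheaper can a rank-$r$ plan be if its latent coupling may be signed?*

To our knowledge, this has not been studied. The approximation bounds of Scetbon and Cuturi (2022) and Halmos et al. (2024) concern nonnegative rank. The two ranks of a given matrix can be very different (Kwan et al., 2022), but that does not separate optimal costs, since a different plan of small nonnegative rank might be just as cheap.

**Contributions.** We show that signed LC factorizations parameterize the plans of ordinary rank at most $r$ (Proposition 3.2). For product measures, we find the order of the optimal improvement over the independent plan at every rank and dimension (Theorem 3.3). We obtain exact asymptotics, with phase transitions at ranks $d^2,d^4,d^6,\dots$ (Theorem 3.4). The upper bounds hold for all plans of the given rank, and the matching plans are explicit. Finally, we show that the separation persists on samples (Theorem 4.1), and that for metric costs signs change the total cost by at most a constant factor (Proposition 4.2).

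## 2 Background

**Low-rank plans.** Let $\Pi_{a,b}$ be the set of plans with marginals $a,b$, which we take to have positive entries. A plan has nonnegative rank at most $r$ if it is a mixture of $r$ product measures. Its ordinary rank is the rank of the operator $f\mapsto\mathbb E_P[f(y)\mid x]$ on $L^2$. On finite spaces this is the matrix rank. The two constraints coincide for $r\le2$ (Cohen and Rothblum, 1993).

**Product problems.** We transport $a^{\otimes d}$ to $b^{\otimes d}$ with cost $\sum_{i=1}^dC(x_i,y_i)$, in either of two settings.

- **(F)** $a$ and $b$ are arbitrary finite distributions, and $C$ is an arbitrary cost matrix.
- **(G)** $a=b=\gamma$, the standard Gaussian, and $C(u,v)=(u-v)^2/2$.

We write $\mathbb E_0$ for expectation under the independent plan and $\|\cdot\|_q$ for the corresponding $L^q$ norm. Let $w$ be $-C$ after centering its rows and columns, so that $w$ has mean zero in each variable. In (G), $w(u,v)=uv$. Put
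$$\sigma^2=\mathbb E_0w^2,\qquad w_i=w(x_i,y_i),\qquad S=\sum_{i=1}^dw_i,\qquad Z=\frac{S}{\sigma\sqrt d}.$$
We assume $\sigma>0$, since otherwise all plans have the same cost.

**Gain.** The *gain* of $P$ is the cost of the independent plan minus the cost of $P$. It equals $\mathbb E_PS$. Let $G_r^+(d)$ and $G_r^\pm(d)$ be the supremum of the gain over plans of nonnegative rank, respectively ordinary rank, at most $r$. Constants in $\asymp$ depend only on $(a,b,C)$, and logarithms are natural.

**Hermite polynomials.** Let $\mathrm{He}_k$ be the monic orthogonal polynomials for $\gamma$, and let $\zeta_k$ be the largest zero of $\mathrm{He}_k$. Thus $\zeta_1=0$, $\zeta_2=1$, $\zeta_3=\sqrt3$, and $\zeta_k\sim2\sqrt k$. Define
$$p_k(t)\propto\left(\frac{\mathrm{He}_k(t)}{t-\zeta_k}\right)^2,\qquad\int p_k\,d\gamma=1.$$
Orthogonality gives $\int t\,p_k\,d\gamma=\zeta_k$. This is a classical extremal polynomial (Szegő, 1975), of the kind used in coding bounds by McEliece et al. (1977).

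## 3 Signed latent couplings

### 3.1 Signed LC factorization

**Definition 3.1.** A *signed LC factorization* of size $r$ is an expression (1) for a nonnegative matrix $P$, where $Q\in\Pi_{a,g_Q}$, $R\in\Pi_{b,g_R}$, and $T\in\mathbb R^{r\times r}$ has row sums $g_Q$ and column sums $g_R$.

**Proposition 3.2.** *A matrix has a signed LC factorization of size $r$ if and only if it lies in $\Pi_{a,b}$ and has rank at most $r$.*

Thus $G_r^\pm-G_r^+$ is the price of keeping $T$ nonnegative.

### 3.2 The optimal gain

For $2\le r\le e^d$, set
$$\lambda=\log\frac{ed}{\log r},\qquad\alpha=\frac{\log r}{\lambda}.$$
Roughly, $\alpha$ is the degree at which the space of polynomials in $d$ variables reaches dimension $r$.

**Theorem 3.3 (All ranks).** *In settings (F) and (G), for all $r,d\ge2$,*
$$G_r^+(d)\asymp\min\{\log r,d\},\qquad
G_r^\pm(d)\asymp\begin{cases}r^{1/4},&r\le d^2,\\ \sqrt{\alpha d},&d^2\le r\le e^d,\\ d,&r\ge e^d.\end{cases}$$

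The next result gives exact constants, which depend on the problem only through $\sigma$.

**Theorem 3.4 (Hermite staircase).** *In settings (F) and (G), consider a sequence of pairs $(r,d)$ with $d\to\infty$.*

*(i) If $\log r/\log d\to\beta\in(2k-2,2k)$ for an integer $k\ge1$, then*
$$\frac{G_r^\pm(d)}{\sigma\sqrt d}\longrightarrow\zeta_k.$$
*Under any sequence of plans of rank at most $r$ attaining this limit, the law of $Z$ converges to $p_k\,d\gamma$.*

*(ii) If $\log r/\log d\to\infty$ and $\log r=o(d)$, then $G_r^\pm(d)\sim\sigma\sqrt{2\alpha d}$.*

For example, ranks $d^{2.01}$ and $d^{3.99}$ give the same gain to first order, while rank $d^{4.01}$ gives $\sqrt3$ times as much. Part (ii) also determines the rank needed for a gain of $\varepsilon\sigma d$, when $\varepsilon\to0$ and $\varepsilon^2d\to\infty$. Its logarithm is $(1+o(1))\,\varepsilon^2\log(1/\varepsilon)\,d$ for signed $T$, compared with $\Theta(\varepsilon d)$ for nonnegative $T$.

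The steps arise because rank $r$ limits the $j$-th Hermite coefficient of the law of $Z$ to about $\sqrt{r/d^j}$. The limiting density is therefore a polynomial of degree at most $\beta$, and a nonnegative polynomial has even degree. Passing from a trace-norm bound to a low-degree polynomial is an idea of Razborov (2003).

### 3.3 An explicit plan

Algorithm 1 starts from $p_k(Z)$ and repairs its marginals with a variant of the rounding of Altschuler et al. (2017). Squaring a low-rank matrix to obtain a distribution is familiar from quantum sampling (Ambainis et al., 2003).

> **Algorithm 1: Polynomial plan**
>
> Input: two marginals, a function $Z(x,y)$, an integer $k$.
>
> 1. $K_0\gets p_k(Z)$, $\;A(x)\gets\mathbb E_yK_0$, $\;B(y)\gets\mathbb E_xK_0$.
> 2. $K_1\gets K_0/(\max\{A,1\}\max\{B,1\})$.
> 3. $\delta(x)\gets1-\mathbb E_yK_1$, $\;\delta'(y)\gets1-\mathbb E_xK_1$, $\;\epsilon\gets1-\mathbb E_0K_1$.
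> 4. Return the plan with density $K=K_1+\delta(x)\delta'(y)/\epsilon$ relative to the independent plan. Omit the last term if $\epsilon=0$.

**Proposition 3.5.** *For fixed $k$, Algorithm 1 returns a plan of rank $O(d^{2k-2})$ with gain $(\zeta_k+o(1))\sigma\sqrt d$.*

## 4 Results on sampled data and metric costs

The separation does not require the exponentially large support of a product measure.

**Theorem 4.1 (Samples).** *Let $x_1,\dots,x_N,y_1,\dots,y_N$ be independent standard Gaussian vectors in $\mathbb R^d$, with $200\log^2N\le d\le N$. Use uniform weights and the squared Euclidean cost. Run Algorithm 1 with $k=2$ and $Z=\langle x,y\rangle/\sqrt d$. With probability tending to one as $N\to\infty$, the output has rank at most $\binom{d+2}2+1$ and is strictly cheaper than every plan of nonnegative rank at most $N/(100\log N)$.*

For $d=\lceil200\log^2N\rceil$, the signed plan has rank $O(\log^4N)$. Its ratio of nonnegative rank to rank is then $\Omega(N/\log^5N)$, compared with $N^{1-O(\log\log N/\sqrt{\log N})}$ for the matrices of Kwan et al. (2022).

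The large separation is in the rank needed to reach a given cost. At equal rank, metric costs remain comparable.

**Proposition 4.2 (Metric costs).** *For finite datasets in a metric space with $C_{ij}=\mathrm{dist}(x_i,y_j)$, and any plan $P$ of rank at most $r$, some plan of nonnegative rank at most $r$ costs at most $7\langle C,P\rangle$.*

## 5 Discussion

Table 1 compares the two constraints. The first column reflects the familiar fact that $r$ latent states carry at most $\log r$ nats, as in Wyner's common information (Wyner, 1975). The second has no such interpretation. It is closer to approximation by positive operators of finite rank, which has been studied in fixed dimension (Vasil'ev, 1993).

| Rank | Nonnegative $T$ | Signed $T$ |
|---|---|---|
| $r\le d^2$ | $\Theta(\log r)$ | $\Theta(r^{1/4})$ |
| $r=d^\beta$, $\;2k-2<\beta<2k$, $\;k\ge2$ | $\Theta(\log d)$ | $\sim\zeta_k\sigma\sqrt d$ |
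| $d^{\omega(1)}=r=e^{o(d)}$ | $\Theta(\log r)$ | $\sim\sigma\sqrt{2\alpha d}$ |
| $r=e^{\Omega(d)}$ | $\Theta(d)$ | $\Theta(d)$ |

*Table 1: Optimal gain over the independent plan.*

Our results have three limitations. (1) We obtain only the order of the gain for $r\le d^2$, at the transitions $r=d^{2k+o(1)}$, and for $\log r\asymp d$. (2) The advantage is asymptotic. In (G), the leading-order gain $(2r)^{1/4}$ of the quadratic plan exceeds the bound $2\log r$ on $G_r^+$ only once $r$ is about $2\cdot10^5$. (3) A signed $T$ no longer describes mass moving between clusters, and we give no solver that enforces $P\ge0$ for general signed factors.

## 6 Conclusion

Signs in the latent coupling turn a gain logarithmic in the rank into a polynomial one, with the same storage. For product measures, the optimal gain is governed by nonnegative polynomials in the centered cost, and explicit plans attain it asymptotically.

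## A Plans of low rank

### A.1 Proof of Proposition 3.2

A matrix of the form (1) has rank at most $r$, and $P\mathbf 1=Q\,\mathrm{diag}(1/g_Q)T\mathbf 1=Q\mathbf 1=a$. Likewise $P^{\mathrm T}\mathbf 1=b$.

Conversely, let $P\in\Pi_{a,b}$ have rank at most $r$. Its column space contains $a$, so the zero-sum vectors in that space form a subspace of dimension at most $r-1$. Choose a matrix $U$ whose $r$ columns span this subspace and satisfy $U\mathbf 1=0$. Choose $V$ in the same way for the row space. Then $P-ab^{\mathrm T}=UYV^{\mathrm T}$ for some $Y$, and we may center the rows and columns of $Y$ without changing the product. For small $\epsilon>0$, take
$$Q=\frac{a\mathbf 1^{\mathrm T}}r+\epsilon U,\qquad R=\frac{b\mathbf 1^{\mathrm T}}r+\epsilon V,\qquad T=\frac{\mathbf 1\mathbf 1^{\mathrm T}+\epsilon^{-2}Y}{r^2}.$$
Then $Q,R\ge0$, all inner marginals are uniform, and (1) holds. ∎

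### A.2 Normalization

In (F), the singular value decomposition lets us rescale $C$ so that
$$w(u,v)=\sum_{s=1}^h\omega_s\phi_s(u)\psi_s(v),\tag{2}$$
where $\omega$ is a probability vector and $\phi_s,\psi_s$ are centered with values in $[-1,1]$. In particular $|w|\le1$. In (G), (2) holds with $h=1$ and $\phi_1,\psi_1$ the identity. We use this normalization from now on. Every plan then has gain at most $d$.

Processing $x$ and $y$ separately, with independent randomness, does not increase rank. Taking tensor products of plans gives, for either notion of rank,
$$G_{r_1r_2}(d_1+d_2)\ge G_{r_1}(d_1)+G_{r_2}(d_2).\tag{3}$$
Both gains are nondecreasing in $r$ and $d$.

### A.3 Moment bounds

Let $P$ have rank at most $r$, and let $K$ be its density relative to the independent plan. Conditional expectation is an $L^2$ contraction, so its singular values are at most one and $\|K\|_2^2\le r$. Since $\|K\|_1=1$, Hölder's inequality gives
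$$|\mathbb E_PV|\le r^{1/q}\|V\|_q\qquad\text{for every function }V\text{ and every }q\ge2.\tag{4}$$

In (G), let $\mathcal H_j$ be the span of the Hermite polynomials of degree exactly $j$ on $\mathbb R^d$. For a function $V(x,y)$, let $V_{jl}$ be its component in $\mathcal H_j\otimes\mathcal H_l$. We view $V_{jl}$ as a matrix, with Frobenius norm $\|V_{jl}\|_2$, operator norm $\|V_{jl}\|_{\rm op}$ and nuclear norm $\|V_{jl}\|_*$. The marginal constraints say that $K_{00}=1$ and $K_{j0}=K_{0j}=0$ for $j\ge1$. The gain is $\operatorname{tr}K_{11}$.

We use Gaussian hypercontractivity: $\|f\|_q\le(q-1)^{l/2}\|f\|_2$ for $q\ge2$ and polynomials $f$ of degree at most $l$ (O'Donnell, 2014). The next lemma is a form of the standard level-$l$ inequality.

**Lemma A.1.** *In (G), for $q\ge2$,*
$$\|K_{jl}\|_2\le r^{1/q}q^{l/2},\qquad\|K_{jl}\|_*\le r^{1/2+1/q}q^{l/2}.$$

*Proof.* For almost every $x$, $K(x,\cdot)$ is a probability density. By Hölder's inequality and hypercontractivity, its projection on $\mathcal H_l$ has norm at most $q^{l/2}\|K(x,\cdot)\|_2^{2/q}$. Square this, average over $x$, and apply Jensen's inequality to get the first bound. The second follows because $K_{jl}$ has rank at most $r$. ∎

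Define $t_j=\mathbb E_P\sum_{|I|=j}\prod_{i\in I}w_i$, so that $t_1$ is the gain.

**Lemma A.2.** *In both settings, $|t_j|\le r^{1/2+1/q}(3q)^{j/2}$ for $q\ge2$. Moreover, $G_r^\pm(d)$ in (F) is at most $\pi/2$ times its value in (G).*

*Proof.* In (G), $t_j$ is a sum of diagonal entries of $K_{jj}$ in an orthonormal basis, so Lemma A.1 applies.

In (F), fix indices $s_1,\dots,s_d$. Given $(x,y)\sim P$, draw independent signs with means $\phi_{s_i}(x_i)$ and $\psi_{s_i}(y_i)$. Multiply each sign by the absolute value of an independent standard Gaussian. This gives a coupling $(X,Y)$ of standard Gaussian vectors, of rank at most $r$, with
$$\mathbb E\prod_{i\in I}X_iY_i=(2/\pi)^{|I|}\,\mathbb E_P\prod_{i\in I}\phi_{s_i}(x_i)\psi_{s_i}(y_i).$$
Average over independent $s_i\sim\omega$ and use $(\pi/2)^2<3$. ∎

In (G) we also use the Mehler kernel
$$M_z(x,y)=(1-z^2)^{-d/2}\exp\left(\frac{z\langle x,y\rangle-z^2(|x|^2+|y|^2)/2}{1-z^2}\right),\qquad|z|<1.$$
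It is positive for real $z$ and acts on $\mathcal H_j$ as multiplication by $z^j$. Hence
$$\mathbb E_PM_z=\sum_{j\ge0}z^j\operatorname{tr}K_{jj}.\tag{5}$$

## B Analysis of Algorithm 1

**Lemma B.1.** *Algorithm 1 returns a plan of rank at most $\operatorname{rank}K_0+1$, and*
$$|\mathbb E_PZ-\mathbb E_0[K_0Z]|\le\|K_0Z\|_2\big(\|A-1\|_2+\|B-1\|_2\big)+\|Z\|_{\rm op},$$
*where $\|Z\|_{\rm op}$ is the norm of the integral operator with kernel $Z$.*

*Proof.* Step 2 preserves rank and makes both marginal densities at most one. So $\delta,\delta'$ take values in $[0,1]$ and have mean $\epsilon$, and step 4 restores the marginals. We have $0\le K_0-K_1\le K_0(|A-1|+|B-1|)$, which gives the first error term by Cauchy–Schwarz. The rank-one term contributes at most $\|Z\|_{\rm op}\|\delta\|_2\|\delta'\|_2/\epsilon\le\|Z\|_{\rm op}$. ∎

*Proof of Proposition 3.5.* By (2), $Z$ has rank at most $hd$, so $p_k(Z)$ has rank at most $(hd+1)^{2k-2}$. For each $s$, the functions $\phi_s(x_1),\dots,\phi_s(x_d)$ are orthogonal with norm at most one, and likewise for $\psi_s$. Hence $\|S\|_{\rm op}\le1$ and $\|Z\|_{\rm op}\to0$.

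Let $x,y,y'$ be independent, with $y'$ a copy of $y$. Since $w$ is centered in each variable, $(Z(x,y),Z(x,y'))$ is a normalized sum of i.i.d. vectors with identity covariance. It converges, with all moments, to a standard Gaussian pair. Therefore
$$\mathbb E_0A\to1,\qquad\mathbb E_0A^2=\mathbb E\big[p_k(Z(x,y))\,p_k(Z(x,y'))\big]\to1,$$
so $\|A-1\|_2\to0$. The same holds for $B$. Also $\|K_0Z\|_2=O(1)$ and $\mathbb E_0[K_0Z]\to\zeta_k$. Lemma B.1 completes the proof. ∎

## C Proof of Theorem 3.4

### C.1 Polynomial rank

The lower bound in (i) is Proposition 3.5. For the upper bound, take any plans of rank at most $r$, and assume only that $\log r/\log d\to\beta<2k$.

Let $u_i=w_i/(\sigma\sqrt d)$ and $m_l=\sum_iu_i^l$. For every fixed $q$, standard moment bounds for independent sums give
$$\|m_1\|_q=O(1),\qquad\|m_2-1\|_q=O(d^{-1/2}),\qquad\|m_l\|_q=O(d^{-1/2})\quad(l\ge3).$$
By Newton's identities, the elementary symmetric polynomial $e_j(u)$ is a fixed polynomial in $m_1,\dots,m_j$. At $m_2=1$ and $m_3=\dots=m_j=0$, this polynomial equals $\mathrm{He}_j(m_1)/j!$, as the generating function $e^{zm_1-z^2/2}$ shows. Since $m_1=Z$, it follows that $\|j!\,e_j(u)-\mathrm{He}_j(Z)\|_q=O(d^{-1/2})$. By (4) and Lemma A.2,
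$$|\mathbb E_P\mathrm{He}_j(Z)|=O\big(r^{1/2+1/q}d^{-j/2}+r^{1/q}d^{-1/2}\big).$$
Taking $q$ large shows that
$$\mathbb E_P\mathrm{He}_j(Z)\to0\qquad\text{for every }j\ge2k.\tag{6}$$

For even $j$, $\mathrm{He}_j(t)-t^j/2$ is bounded below, so (6) bounds every moment of $Z$. Each subsequence therefore has a further subsequence along which the law of $Z$ converges, with all moments, to a probability measure $\tau$. Put
$$p=\sum_{j<2k}\frac{\mathrm{He}_j}{j!}\int\mathrm{He}_j\,d\tau.$$
By (6), $\tau$ and the signed measure $p\,d\gamma$ have the same moments. The even moments of $\tau$ are thus at most those of $|p|\,d\gamma$, so $\tau$ has all exponential moments. The two Fourier transforms are entire with the same Taylor series, which gives $\tau=p\,d\gamma$. Hence $p\ge0$. Its degree must then be even, so it is at most $2k-2$.

Gauss quadrature at the zeros $z_1<\dots<z_k=\zeta_k$ of $\mathrm{He}_k$ has positive weights $\kappa_i$ and is exact up to degree $2k-1$. Therefore
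$$\zeta_k-\int t\,d\tau=\sum_{i=1}^k\kappa_i(\zeta_k-z_i)p(z_i)\ge0.$$
This proves the upper bound. If equality holds, $p$ vanishes at $z_1,\dots,z_{k-1}$. These zeros are at least double because $p\ge0$, so $p=p_k$. ∎

### C.2 Superpolynomial rank

Under the hypotheses of (ii), $\alpha\to\infty$ and $\lambda\to\infty$. We will use the identity $\alpha/d=e^{1-\lambda}/\lambda$.

**Lower bound.** Fix $k\ge2$. Take $J=\lfloor\alpha/(2k)\rfloor$ disjoint blocks of $d_0=\lfloor d/J\rfloor$ coordinates, and use Proposition 3.5 on each. We have $d_0\to\infty$ and $\log d_0\sim\lambda$. Eventually each block has rank at most $d_0^{2k-1}$, so the product has rank at most $r$. By (3), its gain is
$$(1+o(1))\,J\zeta_k\sigma\sqrt{d_0}=(1+o(1))\,\frac{\zeta_k}{2\sqrt k}\,\sigma\sqrt{2\alpha d}.$$
Let $k\to\infty$.

**Upper bound.** We need an inequality of Bernstein–Walsh type.

**Lemma C.1.** *Let $v>0$, $D\ge1$ and $\rho=\sqrt{2D/v}$. Suppose a polynomial $f$ of degree at most $D$ satisfies $|f(it)|\le2e^{vt^2/2}$ for $t\in[-\rho,\rho]$. Then $|f(s)|\le2e^{s\sqrt{2Dv}}$ for $s\ge0$.*

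*Proof.* The function
$$\Psi(u)=u^Df\big(\tfrac\rho2(u^{-1}-u)\big)\,e^{-D(1-u^2)/2}$$
is entire. At $u=e^{i\vartheta}$, the argument of $f$ is $-i\rho\sin\vartheta$ and the exponential has modulus $e^{-D\sin^2\vartheta}$. So $|\Psi|\le2$ on the unit circle, and hence in the disk. Write $s=\rho\sinh\ell$ and take $u=e^{-\ell}$. Then
$$|f(s)|\le2e^{D\ell+D(1-e^{-2\ell})/2}\le2e^{2D\ell}\le2e^{2Ds/\rho}=2e^{s\sqrt{2Dv}}.\qquad∎$$

Let $P$ have rank at most $r$ and gain $G$. We may assume $G\ge\sqrt d$. Define
$$F(z)=\mathbb E_P\prod_i(1+zw_i)\ \text{ in (F)},\qquad F(z)=\mathbb E_PM_z\ \text{ in (G)}.$$
By Lemmas A.1 and A.2 and (5), the $j$-th Taylor coefficient of $F$ is at most $r^{1/2+1/q}(3q)^{j/2}$ in absolute value.

Put $\eta=\sqrt{\log r/d}\to0$ and $s=d^{-1/2}$. We claim that, for large $d$ and some $v\sim\sigma^2d$,
$$\log F(s)\ge sG-1,\qquad|F(it)|\le e^{vt^2/2}\quad\text{for }t^2\le2\eta.\tag{7}$$

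In (F), the first inequality follows from Jensen's inequality and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. For the second, let $V=\sum_iw_i^2$. Jensen's inequality and (4) with $q=2$ give
$$|F(it)|\le\mathbb E_Pe^{t^2V/2}\le\big(\mathbb E_Pe^{\eta V}\big)^{t^2/(2\eta)}\le e^{vt^2/2},\qquad v=\frac{\log r+d\log\mathbb E_0e^{2\eta w^2}}{2\eta}\sim\sigma^2d.$$

In (G), Jensen's inequality gives $\log F(s)\ge(sG-1)/(1-s^2)\ge sG-1$. Cauchy–Schwarz and the Gaussian marginals give
$$|F(it)|\le(1+t^2)^{-d/2}\,\mathbb E\,e^{t^2|x|^2/(1+t^2)}=(1-t^2)^{-d/2}.$$
So (7) holds with $v=d/(1-2\eta)$.

Now fix $q\ge2$, and set $D=\lceil(1+4/q)\alpha\rceil$ and $\rho=\sqrt{2D/v}$. Then $\rho^2=O(e^{-\lambda}/\lambda)$ and $D\to\infty$. For large $d$ we therefore have
$$3q\rho^2\le e^{-\lambda},\qquad\rho^2\le2\eta,\qquad s\le\rho.$$
On $|z|\le\rho$, the Taylor polynomial $f$ of $F$ of degree $D$ satisfies
$$|F(z)-f(z)|\le r^{1/2+1/q}\sum_{j>D}e^{-\lambda j/2}\le r^{1/2+1/q}e^{-\lambda D/2}\le1.$$
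By (7), Lemma C.1 applies to $f$, so $F(s)\le3e^{s\sqrt{2Dv}}$. Comparing with the first inequality in (7),
$$G\le\sqrt{2Dv}+3\sqrt d=(1+o(1))\,\sigma\sqrt{2(1+4/q)\alpha d}.$$
Let $q\to\infty$. ∎

## D A dimension-free bound

**Proposition D.1.** *In both settings, $G_r^\pm(d)=O(r^{1/4})$, uniformly in $d$.*

*Proof.* By Lemma A.2 it suffices to treat (G), and by monotonicity we may take $r$ large. Set
$$q=2+\log r,\qquad L=eq^2,\qquad\theta=r^{-2/5}.$$
For every Gaussian plan of rank at most $r$, Lemma A.1 gives $\|K_{jl}\|_2\le L$ when $l\le4$. The main task is to bound $\|K_{22}\|_*$ by $O(\sqrt r)$, with no logarithmic loss.

**Step 1: removing influential directions.** For $V\in\mathcal H_2\otimes\mathcal H_2$, define
$$\Gamma(V)=\mathbb E_0\big[\nabla_xV\,\nabla_xV^{\mathrm T}+\nabla_yV\,\nabla_yV^{\mathrm T}\big].$$
This matrix is positive semidefinite with trace $4\|V\|_2^2$. Let $U$ be spanned by the eigenvectors of $\Gamma(K_{22})$ with eigenvalue above $\theta$. Then $\dim U\le4L^2/\theta$.

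Projecting both $x$ and $y$ onto $U$, or onto $U^\perp$, gives Gaussian plans of rank at most $r$ whose gains add up to the original gain. The plan on $U$ has gain at most
$$L\sqrt{\dim U}\le2L^2r^{1/5}=O(r^{1/4}).$$
The density of the plan on $U^\perp$ is a conditional expectation of $K$ under $\mathbb E_0$. This operation is an $L^2$ contraction, and it commutes with the Hermite projections and with derivatives along $U^\perp$. Passing to that plan, we may assume
$$\Gamma(K_{22})\preceq\theta I.\tag{8}$$

**Step 2: a test function.** Take a singular value decomposition $K_{22}=\sum_ks_kf_k(x)g_k(y)$. Write
$$f_k(x)=\frac{x^{\mathrm T}A_kx-\operatorname{tr}A_k}{\sqrt2},$$
where the symmetric matrices $A_k$ are orthonormal in the Frobenius inner product. Define $B_k$ from $g_k$ in the same way. Then (8) reads $2\sum_ks_k^2(A_k^2+B_k^2)\preceq\theta I$. Put
$$h_k=\min\{s_k,\theta\},\qquad H=\sum_kh_kf_k(x)g_k(y),\qquad\Lambda=\mathbb E_PH=\sum_ks_kh_k.$$
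We have $\|H\|_2^2\le\Lambda$, and hypercontractivity gives $\|H^2\|_2\le81\Lambda$.

We next bound the operator norms of the blocks of $H^2$. For a unit vector $\chi\in\mathcal H_j$, let
$$n(\chi)^2=\sum_{k,k'}h_k^2\,\big(\mathbb E[\chi f_kf_{k'}]\big)^2,$$
and define $n'$ likewise from the $g_k$. Expanding $H^2$ and applying Cauchy–Schwarz,
$$|\mathbb E_0[H^2\chi(x)\chi'(y)]|\le n(\chi)\,n'(\chi').$$

If $j=2$ and $\chi$ corresponds to the symmetric matrix $A$ with $\|A\|_F=1$, Wick's formula gives $\mathbb E[\chi f_kf_{k'}]=2\sqrt2\operatorname{tr}(AA_kA_{k'})$. Bessel's inequality in $k'$ yields
$$n(\chi)^2\le8\sum_kh_k^2\operatorname{tr}(AA_k^2A)\le4\theta.$$
If $j=4$ and $\chi$ corresponds to the symmetric unit tensor $W$, then $\mathbb E[\chi f_kf_{k'}]=\sqrt6\,\langle W,A_k\otimes A_{k'}\rangle$. Bessel's inequality yields $n(\chi)^2\le6\theta^2$.

The same bounds hold for $n'$. Consequently,
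$$\|(H^2)_{22}\|_{\rm op}\le4\theta,\qquad\|(H^2)_{jl}\|_{\rm op}\le6\theta^{3/2}\quad\text{for }(j,l)=(2,4),(4,2),(4,4).\tag{9}$$

**Step 3: bounding $\Lambda$.** Split $K_{22}=K^{\le}+K^{>}$ according to whether $s_k\le\theta$. Then $\|K^\le\|_2\le\sqrt\Lambda$ and $\|K^>\|_*\le\Lambda/\theta$. The function $H^2$ has components only for $j,l\in\{0,2,4\}$. Using Jensen's inequality, the marginal constraints, (9), and $\|K_{jl}\|_*\le L\sqrt r$, we get
$$\begin{aligned}
\Lambda^2\le\mathbb E_PH^2&\le\|H\|_2^2+\|K^\le\|_2\|H^2\|_2+4\theta\|K^>\|_*+18L\sqrt r\,\theta^{3/2}\\
&\le5\Lambda+81\Lambda^{3/2}+18Lr^{-1/10}.
\end{aligned}$$
Thus $\Lambda=O(1)$, and
$$\|K_{22}\|_*\le\sqrt{r\Lambda}+\Lambda/\theta=O(\sqrt r).$$

**Step 4: positivity.** Apply (5) at $z=-r^{-1/4}$. By Lemma A.1, the terms with $j\ge3$ sum to $O(r^{-1/4}q^{3/2})=O(1)$. Hence
$$0\le\mathbb E_PM_z\le1-r^{-1/4}\operatorname{tr}K_{11}+r^{-1/2}\|K_{22}\|_*+O(1).$$
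It follows that $\operatorname{tr}K_{11}=O(r^{1/4})$. ∎

## E Proof of Theorem 3.3

**Nonnegative rank.** Let $P=\sum_{k=1}^rg_k\,\mu_k\otimes\nu_k$, so that $\mu_k\le a^{\otimes d}/g_k$. Fix $s$ in (2), and let $u$ be the mean of the vector $(\phi_s(x_i))_{i\le d}$ under $\mu_k$. Under $a^{\otimes d}$, the coordinates of this vector are independent and $1$-subgaussian. Therefore
$$e^{|u|^2}\le\mathbb E_{\mu_k}e^{\sum_iu_i\phi_s(x_i)}\le g_k^{-1}e^{|u|^2/2},$$
which gives $|u|^2\le2\log(1/g_k)$. The same holds for $\nu_k$ and $\psi_s$. By Cauchy–Schwarz, the gain is at most $2\sum_kg_k\log(1/g_k)\le2\log r$. It is also at most $d$.

For the lower bound, let $f,f'$ be centered with values in $[-1,1]$. The density
$$1+f(u)f'(v)=\tfrac12(1+f(u))(1+f'(v))+\tfrac12(1-f(u))(1-f'(v))$$
has nonnegative rank at most two. In (F), some choice $(f,f')=(\phi_s,\psi_s)$ has gain at least $\sigma^2$, by (2). In (G), take $f=f'=\mathrm{sign}$. So $G_2^+(1)>0$, and (3) gives $G_r^+(d)\ge G_2^+(1)\min\{\lfloor\log_2r\rfloor,d\}$.

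**Ordinary rank.** For $r\le d^2$, the upper bound is Proposition D.1. For the lower bound, apply Proposition 3.5 with $k=2$ to $\lfloor c\sqrt r\rfloor$ coordinates, where $c>0$ is a small constant. Bounded $r$ is covered by $G_2^+(1)>0$.

For $r\ge e^d$, use $G_r^+(d)\le G_r^\pm(d)\le d$.

For $d^2\le r\le e^d$, suppose that $G_r^\pm(d)/\sqrt{\alpha d}$ tends to $0$ or $\infty$ along a sequence. Then $d\to\infty$, and along a subsequence one of the following holds.

1. The ratio $\log r/\log d$ has a finite limit $\beta\ge2$. Then $\alpha\to\beta$. Also $G_r^\pm(d)\asymp\sqrt d$, by the case $r=d^2$ and the upper bound in Appendix C.1.
2. We have $\log r\asymp d$. Then $\alpha\asymp d$ and $G_r^\pm(d)\asymp d$.
3. The hypotheses of Theorem 3.4(ii) hold.

Each case gives a contradiction. ∎

## F Proofs for Section 4

*Proof of Theorem 4.1.* The marginals are fixed, so it suffices to compare values of $\mathbb E_P\langle x,y\rangle$.

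Here $K_0=(1+Z)^2/2$, which has rank at most $\binom{d+2}2$. We apply Lemma B.1 to the empirical measures. Over a fresh Gaussian $y$, the mean of $K_0(x,y)$ is $(1+|x|^2/d)/2$. Hence the expected values of $\|A-1\|_2^2$ and $\|B-1\|_2^2$ are $O(1/d+1/N)$.

Each entry of $K_0Z$ has mean one and bounded second moment, and entries in distinct rows and distinct columns are independent. So, in probability, the empirical mean of $K_0Z$ tends to one and $\|K_0Z\|_2$ is bounded. Since $d\le N$, both data matrices have spectral norm $O(\sqrt N)$ with high probability, so $\|Z\|_{\rm op}=O(d^{-1/2})$. The output therefore satisfies $\mathbb E_P\langle x,y\rangle=(1+o(1))\sqrt d$ in probability.

Now consider plans of nonnegative rank at most $r$. For independent standard Gaussian vectors $X,Y$ and $0\le t\le1/2$, we have $\mathbb Ee^{t\langle X,Y\rangle}=(1-t^2)^{-d/2}\le e^{t^2d}$. Chernoff's bound with $t=\min\{1/2,\sqrt{u/d}\}$ gives
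$$\Pr\big(\langle X,Y\rangle>2\sqrt{ud}+2u\big)\le e^{-u}.$$
For $I,J\subseteq[N]$ of size $s$, the subset means satisfy $s\langle\bar x_I,\bar y_J\rangle\overset{d}{=}\langle X,Y\rangle$. Take $u=3s\log N$ and a union bound. With probability at least $1-\sum_{s\ge1}N^{-s}$, for all $s,I,J$,
$$\langle\bar x_I,\bar y_J\rangle\le2\sqrt{3d\log N/s}+6\log N.\tag{10}$$

Let $P=\sum_{k=1}^rg_k\,\mu_k\otimes\nu_k$, and put $s_k=\max\{1,\lfloor Ng_k\rfloor\}\ge Ng_k/2$. All entries of $\mu_k$ and $\nu_k$ are at most $1/s_k$. Each is therefore a mixture of uniform distributions on sets of size $s_k$. By (10) and $\sum_k\sqrt{g_k}\le\sqrt r$,
$$\mathbb E_P\langle x,y\rangle\le6\log N+\sqrt{24\,dr\log N/N}.$$
For $d\ge200\log^2N$ and $r\le N/(100\log N)$, this is less than $0.92\sqrt d$. ∎

*Proof of Proposition 4.2.* Put $z_{ij}=P_{ij}/a_i$ and $o_j=\max_iz_{ij}$, and let $i(j)$ attain this maximum. The square matrix whose $j$-th row is $z_{i(j),\cdot}$ is stochastic and has rank at most $r$. Its eigenvalues have modulus at most one, so its trace satisfies $\sum_jo_j\le r$.

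Thus $(z,o)$ is feasible for the metric $r$-median linear program
$$\min\sum_{i,j}a_iC_{ij}z_{ij}\quad\text{subject to}\quad\sum_jz_{ij}=1,\quad0\le z_{ij}\le o_j,\quad\sum_jo_j\le r,$$
with value $\langle C,P\rangle$. This program has integrality gap at most $3$ (Archer et al., 2003); weighted clients follow by duplication and continuity. Hence there is a map $c$ from the source points to at most $r$ centers with $\mathbb E\,\mathrm{dist}(x,c(x))\le3\langle C,P\rangle$.

We carry this clustering through $P$, as in the registration step of Schmidt et al. (2026). Draw $(x,y)\sim P$, and then draw a fresh $x'$ from $a$ conditioned on $c(x')=c(x)$. The pair $(x',y)$ has the correct marginals and is independent given $c(x)$, so its law has nonnegative rank at most $r$. By the triangle inequality,
$$\mathbb E\,\mathrm{dist}(x',y)\le2\,\mathbb E\,\mathrm{dist}(x,c(x))+\langle C,P\rangle\le7\langle C,P\rangle.\qquad∎$$
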